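# Sampled Transformer Kernels Simulate Turing Machines in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Pal Chowdhury et al. showed that Transformers with learnt RKS or PRF kernels are Turing complete. Their proof replaces the random features by the limiting Gaussian kernel and then by hard attention. We prove Turing completeness for the sampled model itself, with polynomial slowdown. For each Turing machine we construct a two-layer decoder with integer weights that feeds back only discrete tokens and has no positional embeddings. The same weights work for any number of features, even one, and for almost every draw of the frequencies. The precision needed is linear in the space of the machine, plus a fixed polynomial in the input length. We also determine which continuous kernels are Turing complete at depth two: exactly those that depend on the key.

## 1 Introduction

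Kernelized Transformers compute attention from a finite feature map, so their memory is a fixed number of running sums (Katharopoulos et al., 2020; Choromanski et al., 2021). Pal Chowdhury et al. (2022) proposed learning the distribution from which the features are drawn. Their Theorems 1 and 2 state that the resulting GMM-RKS and GMM-PRF models, with positional embeddings, are Turing complete. The proof follows Pérez et al. (2019): hard attention retrieves the last symbol written in a tape cell, and real vectors are fed back. It does not address what a fixed finite sample of features can compute.

Recently, Sun (2026) proved that linear attention with a discrete chain of thought is Turing complete without passing to a limit. That construction uses the identity feature map and simulates counter machines on unary input. It gives no bound in terms of the running time of a Turing machine. Indeed, its vanilla and normalized versions hold only $O(\log t)$ bits after $t$ tokens, so they need exponentially many tokens to store a tape.

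An efficient simulation faces two obstacles. The input must survive compression into finitely many sums, by a kernel that is unknown when the weights are chosen. The tape must then be maintained in sums to which the model can only add.

**Contributions:** We overcome both obstacles. The prompt is stored as a subset sum governed by one ratio of kernel values, and the chain of thought recovers it by lattice reduction. The tape is stored in exponentially small numbers, which are assembled from unit fractions by the Chinese remainder theorem. This gives a polynomial simulation whose weights do not depend on the kernel (Theorem 1). It applies to sampled RKS and PRF features and yields characterizations of P and PSPACE (Theorem 2 and its corollary). We then classify the continuous kernels for which two layers suffice (Theorem 3), and show that logarithmic precision cannot suffice (Theorem 4).

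## 2 Computing with Sampled Kernels

Given a kernel $\kappa$ on $\mathbb R^{d_k}$, a causal attention head outputs

$$\frac{\sum_{j\le t}\kappa(q_t,k_j)\,v_j}{\sum_{j\le t}\kappa(q_t,k_j)}$$

at position $t$, where queries, keys and values are linear images of the layer input. A layer adds linear images of its head outputs to its input, and then applies a residual feed-forward network with one hidden ReLU layer. There are no positional embeddings. As in the formal model of Pal Chowdhury et al., there is no layer normalization.

On input $x\in\{0,1\}^n$ the decoder receives the prompt $\triangleright\,x\,\#$. It repeatedly computes logits by a linear map and appends the token with the largest logit, breaking ties in a fixed order. It stops on emitting *accept* or *reject*. It *recognizes* a language if no denominator ever vanishes and it accepts exactly the members of that language. A class of networks is *Turing complete* if it recognizes every recursively enumerable binary language.

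**Random Features:** For frequencies $\Omega=(\omega_1,\dots,\omega_M)$, the Random Kitchen Sinks (RKS) and Positive Random Features (PRF) kernels of Pal Chowdhury et al. are

$$\kappa_{\rm RKS}(q,k)=\frac1M\sum_{m=1}^M\cos\big(\omega_m^T(q-k)\big),\qquad \kappa_{\rm PRF}(q,k)=\frac{e^{-\|q\|^2-\|k\|^2}}{M}\sum_{m=1}^M e^{\omega_m^T(q+k)}.$$

Both have the form $\phi(q)^T\phi(k)$ for a finite feature map $\phi$. A head therefore stores only $\sum_j\phi(k_j)v_j^T$ and $\sum_j\phi(k_j)$.

*Precision $\lambda$* means evaluating this recurrent form in fixed point, with $\lambda$ bits on each side of the binary point. Arithmetic operations round to the nearest representable number, and features are computed to within $2^{-\lambda}$.

### 2.1 Admissible Kernels

Call $\zeta\in\mathbb C$ *regular* if there is a constant $A$ such that

$$|P(\zeta)|\ge 2^{-Ah^4}$$

for every integer $h\ge1$ and every nonzero $P\in\mathbb Z[X]$ with degree at most $h$ and coefficients of absolute value at most $2^h$. Regular numbers are transcendental.

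Let $u$ be the first standard basis vector. Call $\kappa$ *admissible* if $\kappa(u,u)\neq0$ and the ratio

$$\alpha=\frac{\kappa(u,-u)}{\kappa(u,u)}$$

is regular and greater than $-1$.

### 2.2 Analysis

We write $\tilde O$ for bounds up to polylogarithmic factors.

**Theorem 1:** *There is an absolute constant $\gamma$ with the following property. For every deterministic single-tape Turing machine $\mathcal T$ and every $d_k\ge1$, there is a two-layer network with integer weights such that, for every admissible kernel:*

1. *The network halts on $x$ exactly when $\mathcal T$ does, with the same answer.*
2. *If $\mathcal T$ halts on $x\in\{0,1\}^n$ in time $T$ and space $S$, the network generates $\tilde O\big((T+n^\gamma)^2(S+n^\gamma)^8\big)$ tokens.*
3. *If the kernel also has a finite feature map, precision $O(S+n^\gamma)$ suffices to generate the same tokens.*

*The implied constants depend only on $\mathcal T$ and the kernel with its feature map.*

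The proof is in Appendix A. Sampled kernels meet the hypothesis.

**Theorem 2:** *For every $M\ge1$, both $\kappa_{\rm RKS}$ and $\kappa_{\rm PRF}$ are admissible in each of the following cases:*

1. *almost surely, if $(\omega_m^Tu)_{m\le M}$ has a joint density;*
2. *almost surely, under the GMM sampler $\omega_{c,m}=\Sigma_cn_m+\mu_c$ with Gaussian noise $n_m$, provided $\alpha$ is not a constant function of the noise;*
3. *for every rational $\Omega$ with some $\omega_m^Tu\ne0$.*

*The softmax kernel, the standard Gaussian kernel and the kernel of the feature map $\mathrm{elu}+1$ are also admissible.*

The first case includes the standard Gaussian sampler used in the proof of Pal Chowdhury et al. The third covers frequencies stored as floating-point numbers. One admissible draw serves all machines and all inputs.

**Corollary:** *Fix any rational $\Omega\ne0$ and either RKS or PRF features, evaluated by a polynomial-time routine. Networks with rational weights and polynomial precision decide exactly the languages in PSPACE. If they are also limited to polynomially many tokens, they decide exactly those in P.*

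Appendix B proves both statements. If the weights may be real and depend on the kernel, we can describe all continuous kernels.

**Theorem 3:** *Let $\kappa$ be continuous. Two-layer networks with kernel $\kappa$ and real weights are Turing complete if and only if $\kappa(q,\cdot)$ is nonconstant for some $q$. In that case they attain the token bound of Theorem 1. One-layer networks are not Turing complete for any kernel.*

Thus two-layer PRF networks are Turing complete for every $\Omega$, and two-layer RKS networks are Turing complete exactly when $\Omega\neq0$.

Our construction relies on long numbers and small gaps between logits. The next theorem shows that linear precision is unavoidable, and that for PRF so are exponentially small gaps.

**Theorem 4:** *Consider a network of any depth, with a finite feature map, that recognizes $\{xx:x\in\{0,1\}^*\}$. There is $\varepsilon>0$ such that, for all large $n$:*

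1. *If it runs in finite precision, it needs precision at least $\varepsilon n$ on inputs of length $2n$.*
2. *If it runs exactly and its features are positive and locally Lipschitz, then on some input of length $2n$ its two largest logits come within $2^{-\varepsilon n}$ of each other.*

Theorems 3 and 4 are proved in Appendix C.

**Complexity Analysis:** Table 1 compares fixed-size constructions. The faster simulations listed there use hard attention or feed back vectors. We have not optimized our exponents.

| Work | Attention | Input | Fed back | Positional encoding | Steps |
|---|---|---|---|---|---|
| Pal Chowdhury et al. (2022) | hard Gaussian | strings | vectors | yes | $O(n+T)$ |
| Merrill & Sabharwal (2024) | hard | strings | tokens | no | $O(T)$ |
| Jiang et al. (2025) | length-scaled softmax | strings | tokens | yes | exponential |
| Yin & Gao (2026) | softmax | strings | vectors | no | $T+\mathrm{poly}(n)$ |
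| Sun (2026) | linear | unary | tokens | no | no bound in $T$ given |
| This paper | linear, any $M\ge1$ | strings | tokens | no | $\mathrm{poly}(n,T)$ |

*Table 1: Cost of simulating $T$ steps of a Turing machine.*

## 3 Related Work

### 3.1 Turing Completeness

**Hard and softmax attention:** Pérez et al. (2019) proved Turing completeness with hard attention, and Merrill & Sabharwal (2024) characterized P using a discrete chain of thought. Jiang et al. (2025) simulate counter machines with softmax attention, and use a relative positional encoding to read arbitrary strings. Their impossibility result without that encoding concerns counting programs, in which each position contributes an integer to each sum. Our positions contribute fractions. Yin & Gao (2026) recover the input without positional encoding by querying it repeatedly, using vector feedback and a full softmax cache. Neither resource is available here.

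**Linear attention:** The closest result is that of Sun (2026). From Sun and Jiang et al. we take the use of tokens as control states and token counts as counters. Sun also lets the argmax read the sign of a very small number, and proves the order invariance behind the one-layer part of Theorem 3. Li et al. (2026) obtain efficient simulations for hybrid models that retain hard attention. The first part of Theorem 4 is the familiar state-size argument, as in Jelassi et al. (2024).

### 3.2 Arithmetic Encodings

Storing a tape in one number goes back at least to Siegelmann & Sontag (1995). Their recurrence can rescale that number, which ours cannot. Obtaining position from the attention paid to the first token appears in Kazemnejad et al. (2023). Our input decoder combines the subset-sum lattice of Lagarias & Odlyzko (1985) with a transcendence measure, in the spirit of Kannan et al. (1988).

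## 4 Conclusion

One sampled frequency and two layers suffice to simulate Turing machines with polynomial slowdown, using weights fixed before the draw. This is a statement about expressivity under greedy decoding, and it says nothing about training. We leave open the optimal slowdown, and whether three or more layers are Turing complete when the kernel ignores the key.

# Appendix

## A Detailed Proof of Theorem 1

### A.1 Definitions

Fix a regular $\alpha>-1$. For $j\ge0$ put

$$\beta_j=\frac{\alpha}{\alpha+j},\qquad b_j=\max(\beta_j,-1).$$

Then $|b_j|\le1$ for all $j$. For $j\ge2$ we have $b_j=\beta_j$ and $|b_j|<1$. The input will be represented by $n$ and the two numbers

$$Y=\sum_{j=1}^n x_jb_j+b_{n+1},\qquad Z=b_{n+1}.\tag{1}$$

**Token Program:** A token program has finitely many states, integer counters and real registers. One counter is named $H$. The program starts at time $t=n+2$ in a state $\#$ that it never re-enters. Initially a counter other than $H$ holds $n$, two registers hold $Y$ and $Z$, and everything else is zero. A nonhalting state $q$ visited at time $t$ does the following, in order:

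1. It adds fixed integers to the counters.
2. It may add a fixed one of $1,-1,H/t,-H/t$ to a fixed register. In the last two cases we require $0\le H\le t$.
3. It evaluates a fixed integer affine form $\theta_q$ in $t$, the counters and the registers. We require $\theta_q\ne0$. The state at time $t+1$ is $q^+$ or $q^-$ according to the sign.

An integer condition $C>0$ is tested with $2C-1$, which never vanishes. By the usual counting loops, copying, addition, multiplication and division with remainder take $O(B)$ steps when all operands and results lie in $[0,B]$.

**Fraction Program:** A fraction program has the same initial data but no access to $t$. Its ordinary instructions update or compare counters, add $\pm1$ to a register, or test the sign of a nonzero register. A *fraction instruction* adds $\pm1/m$ to a register, where $m\ge1$ is held in a counter. The *mass* of a run is the sum of $1/m$ over its fraction instructions.

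### A.2 The Proof

We use four lemmas, proved below.

- Lemma S.1 turns a token program into a network.
- Lemma S.2 turns a fraction program into a token program, efficiently if the mass is bounded.
- Lemma S.3 supplies numbers $1=w_1>w_2>\cdots$, with consecutive ratios in $[8,9]$, such that $\pm w_j/g$ can be added to a register with mass at most $2/(gj^2)$.
- Lemma S.4 recovers $x$ from approximations to $Y$ and $Z$.

It remains to build a fraction program of bounded mass that simulates $\mathcal T$.

**Reading the input.** For $n=0$ there is nothing to read. Otherwise let $R$ be either register in (1). Its value is irrational by Lemma S.4(a), and $|R|<n+1$. Add $n+1$ to it by ordinary instructions, and set an index $j$ for this register to 1.

A *query* to $R$ subtracts $w_j$ and tests the sign. If the result is positive, the answer is 1. Otherwise the program adds $w_j$ back, increments $j$ and answers 0. For $w_1=1$ it uses ordinary instructions. The tested value is irrational and hence nonzero.

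After the $j$th answer 0, the register lies in $(0,w_j)$. So there are at most $2n+2$ queries at index 1, and at most nine at each later index. The first $O(n+j)$ answers therefore determine the original value to within $8^{1-j}$, by a computation of polynomial length. Each index $j\ge2$ causes at most ten additions of $\pm w_j$. All queries to $R$ together thus have mass at most $20\sum_jj^{-2}$.

Let $\mathcal U$ be a single-tape machine that can make these two kinds of query, receiving each answer in its finite control. Started on $1^n$, it recovers $x$ by Lemma S.4(b), erases its other work, and runs $\mathcal T$ on $x$. It does not depend on $\alpha$. For an absolute constant $c$, the recovery takes $O(n^c)$ steps. Hence $\mathcal U$ uses time $O(T')$ and space $O(S')$, where $T'=T+n^c$ and $S'=S+n^c$.

**Storing the tape.** Write a configuration of $\mathcal U$ as its tape contents, with the state attached to the scanned cell, followed by an end marker. Encode each symbol by a block of signs of fixed length. This gives $s_1,\dots,s_\ell\in\{\pm1\}$ with $\ell=O(S')$. Put

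$$g_k=k\lceil\log_2(k+1)\rceil^2,$$

so that $\sum_k1/g_k<\infty$. We use two further registers $X_0,X_1$. When the $k$th configuration is current, the invariant is

$$X_{k\bmod2}=\frac1{g_k}\sum_{j=1}^\ell s_jw_j,\qquad X_{(k+1)\bmod2}=0.$$

The program writes the first configuration from the counter holding $n$.

Suppose the terms before index $j$ have been subtracted from $X_{k\bmod 2}$. Since $\sum_{i>j}w_i\le w_j/7$, the register has sign $s_j$ and absolute value at least $6w_j/(7g_k)$. The program reads $s_j$ and subtracts $s_jw_j/g_k$. It thus reads the configuration from left to right. After the end marker the register is exactly zero, and the program stops reading.

Each symbol of the next configuration depends on at most three adjacent symbols of the current one and at most one query answer. So, while reading, the finite control can write the next configuration into the other register, with divisor $g_{k+1}$. This restores the invariant. On reading a halting state, the program halts with the same answer.

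Lemmas S.2 and S.1 now give a network that is independent of the kernel and satisfies part 1.

**Counting tokens.** Every configuration is written once and erased once. The mass of the tape operations is therefore at most

$$2\sum_{k\ge1}\sum_{j\ge1}\frac{2}{g_kj^2}.$$

With the queries included, the total mass is bounded by an absolute constant.

There are $O(T'S')$ uses of Lemma S.3, each with $j=O(S')$ and $g=\tilde O(T')$. They contain $\tilde O(T'S'^3)$ fraction instructions, with denominators $\tilde O(T'S'^5)$. The whole run contains $\tilde O(T'^2S'^7)$ ordinary instructions. Lemma S.2 gives $\tilde O(T'^2S'^8)$ tokens. This proves part 2 for any $\gamma\ge c$.

**Precision.** We first bound the tested values from below. Counter tests have $|\theta_q|\ge1$. Tape tests have $|\theta_q|\ge2^{-O(S'+\log T')}$.

A query at index $j=O(n^c)$ tests one of the numbers (1) plus a rational of size $O(n)$. Each $1/w_i$ is an integer at most $9^{i-1}$, so this rational has denominator at most $9^{j^2}$. Clear the denominator and apply Lemma S.4(a) with $h=O(n^{2c})$. This gives $|\theta_q|\ge2^{-O(n^{16c})}$.

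A halting machine repeats no configuration, so $\log T=O(S)$. Take $\gamma=16c$. Then $\log t=O(S+n^\gamma)$ throughout the run. By Lemma S.1, the correct logit always wins by at least $2^{-O(S+n^\gamma)}$.

Now evaluate the network at precision $\lambda$ on the correct tokens. Its queries and keys are exactly $\pm u$. The exact denominators are $\kappa(u,u)t$ and $\kappa(u,u)(t-1+\alpha)$. Both are at least a constant times $t$ in absolute value, because $\alpha>-1$ and $\alpha\ne0$. All exact activations are bounded, so the running sums are $O(t)$.

If the values entering a head have error $O(2^{-\lambda})$, its running sums have error $O(t2^{-\lambda})$, and its output has error $O(2^{-\lambda})$. The feed-forward maps are fixed and Lipschitz, so the logits also have error $O(2^{-\lambda})$. Once $\lambda$ exceeds a suitable constant times $S+n^\gamma$, nothing overflows and every argmax is preserved. Induction on $t$ proves part 3. ∎

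### A.3 Lemma S.1: The Attention Mechanism

#### Statement

Every token program is executed by a two-layer network with integer weights that do not depend on the admissible kernel. The token at position $t\ge n+2$ is the state at time $t$. In a nonhalting state $q$, the next state has logit $\min(1,|\theta_q|/t)$ and every other token has logit zero.

#### Proof

The vocabulary consists of the states and $\triangleright,0,1$. Embed each token as a one-hot block $(e_y)_y$ followed by scratch coordinates equal to zero. No layer changes the one-hot block. Every query is $(\sum_ye_y)u=u$. A head whose keys all equal $u$ computes the average of its values, whatever the kernel.

**Layer 1.** An averaging head with values $(e_y)_y$ computes the frequency $f_y$ of each token in positions $1,\dots,t$. In particular $f_\triangleright=1/t$. Each counter divided by $t$ is a fixed integer combination of these frequencies.

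A second head has value $e_\triangleright$, key $-u$ at $\triangleright$, and key $u$ elsewhere. Its output is $\alpha/(\alpha+t-1)=\beta_{t-1}$.

The feed-forward network uses the gate

$$\Gamma(s,v)=\mathrm{ReLU}(v+s)-\mathrm{ReLU}(v-s)-\mathrm{ReLU}(s).$$

This vanishes for $s=0$ and clips $v$ to $[-1,1]$ for $s=1$. For each register, the network writes the increment at position $t$ into a scratch coordinate. That increment is a sum of terms $\pm\mathrm{ReLU}(e_q)$ and $\pm\Gamma(e_q,H/t)$, one for each state that changes the register.

To the increment of the register $Y$ we add $\Gamma(e_1+e_\#,\beta_{t-1})$. To that of $Z$ we add $\Gamma(e_\#,\beta_{t-1})$. These extra terms sum to (1) over the prompt and vanish afterwards.

**Layer 2.** An averaging head applied to the increments returns every register divided by $t$. Each $\vartheta_q=\theta_q/t$ is now an integer affine function of the residual stream. The feed-forward network writes the logit of $y$ as

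$$\sum_{q:\,q^+=y}\big[\mathrm{ReLU}(\vartheta_q)-\mathrm{ReLU}(\vartheta_q-e_q)\big]+\sum_{q:\,q^-=y}\big[\mathrm{ReLU}(-\vartheta_q)-\mathrm{ReLU}(-\vartheta_q-e_q)\big].$$

Both brackets vanish unless $q$ is the current state. For the current state, the bracket matching the sign of $\vartheta_q$ equals $\min(1,|\vartheta_q|)$, and the other is zero. ∎

### A.4 Lemma S.2: Adding Unit Fractions

#### Statement

Every fraction program is simulated by a token program that makes the same register tests. Suppose a run has mass $\mu$, with $N$ ordinary instructions and $F$ fraction instructions whose denominators are at most $m_*$. Then the simulation finishes by time

$$e^{O(\mu+1)}\big(n+1+N+Fm_*\log(2m_*)\big).$$

#### Proof

Ordinary instructions take $O(1)$ steps. To add $1/m$, we arrange that $t=mH$. This must cost much less than $t$ steps, since otherwise the time would grow exponentially in $F$.

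Reserve counters $H,G,m'$. Between instructions, $G$ is the time at which the previous fraction was added, $m'$ is its denominator, and $G=m'H$. Initially $G=H=0$ and $m'=1$. A new instruction with denominator $m$ has three stages.

**Changing the denominator.** Write

$$H=mh_1+h_0,\qquad m'h_0=mh_2+\rho,\qquad 0\le h_0,\rho<m.$$

Then $G=m(m'h_1+h_2)+\rho$. Computing $h_0,h_1$ takes $O(G/m'+m)$ steps. Computing $m'h_1\le G/m$ takes $O(G/m+m')$ steps.

To find $h_2$ and $\rho$, multiply $m'$ by $h_0$ through repeated halving and doubling. Keep the numbers $2^im'$ and the partial sums as quotient and remainder modulo $m$. There are $O(\log 2m)$ rounds. Since $h_0<m$, every stored number is $O(m+m')$.

Now set $H$ to $m'h_1+h_2$ and decrement $G$ a total of $\rho$ times. We have $G=mH$, at a total cost of

$$O\big(G/m'+G/m+m_*\log(2m_*)\big).$$

**Overtaking the clock.** While $G<t+2$, add $Km$ to $G$ and $K$ to $H$. A single step can add the constant $K$ to a counter. One iteration, including its test, therefore takes at most $c_0m$ steps, with $c_0$ an integer independent of $K$. Choose $K=2c_0$.

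Each iteration preserves $G=mH$ and raises $G-t$ by between $c_0m$ and $Km$. If $t-G=\Delta\ge0$ at the start, the loop lasts at most $\Delta+O(m)$ steps. It ends with $2\le G-t\le Km+2$.

**Adding the fraction.** Wait until $t=G-1$, and then enter a state that adds $\pm H/t$. This state is visited at time $G$, so it adds exactly $\pm1/m$. Finally copy $m$ into $m'$.

Let $G_i$ and $m_i$ be the time and denominator of the $i$th addition, with $G_0=0$ and $m_0=1$. Let $N_i$ count the ordinary instructions since the previous addition, with $n+2$ included in $N_1$. The three stages give, for a constant $C$,

$$G_i\le\Big(1+\frac C{m_{i-1}}+\frac C{m_i}\Big)G_{i-1}+C\big(N_i+m_*\log(2m_*)\big).$$

The product of the multiplicative factors is at most $e^{C(2\mu+1)}$. Unrolling the recurrence proves the bound. ∎

### A.5 Lemma S.3: Exponentially Small Weights

#### Statement

There are reciprocals of integers $1=w_1>w_2>\cdots$, computable in time polynomial in $j$, with $8\le w_j/w_{j+1}\le9$. Given $j,g\ge1$ in counters, a fraction program can add $\pm w_j/g$ to a register using

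- $\tilde O(j^2)$ fraction instructions, with denominators at most $g\cdot\tilde O(j^5)$ and total mass at most $2/(gj^2)$;
- $g\cdot\tilde O(j^6)$ ordinary instructions.

#### Proof

Let $p_1<p_2<\cdots$ be the primes, so $p_j=\tilde O(j)$ by Chebyshev's bound. Let $\Pi_l=p_1\cdots p_l$, with $\Pi_0=1$. We set $w_j=1/(D_j\Pi_{l_j})$, where $(D_1,l_1)=(1,0)$ and, writing $p=p_{l_j+1}$,

$$(D_{j+1},l_{j+1})=\begin{cases}(\lceil8D_j/p\rceil,\ l_j+1)&\text{if }8D_j\ge p(j+1)^3,\\(8D_j,\ l_j)&\text{otherwise.}\end{cases}$$

Induction gives $l_j<j$ and $D_j\ge j^3$. In the second case $w_j/w_{j+1}=8$. In the first case this ratio lies between $8$ and $8+p/D_j\le9$.

In the second case $D_{j+1}<p_j(j+1)^3$. The first case can increase $D_j$ only when $p<8$. This happens at most four times, each time by a factor of at most 4. Hence $D_j\le4^4p_jj^3=\tilde O(j^4)$.

Write $D=D_j$ and $l=l_j$. If $l=0$, one instruction adds $1/(gD)$. Otherwise let $a_i\in\{1,\dots,p_i-1\}$ be the inverse of $\Pi_l/p_i$ modulo $p_i$. By the Chinese remainder theorem, $\sum_ia_i\Pi_l/p_i\equiv1\pmod{\Pi_l}$. So there is an integer $r$ with

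$$\frac1{\Pi_l}=\sum_{i=1}^l\frac{a_i}{p_i}-r,\qquad 0\le r<l.$$

To add $w_j/g$, add $a_i$ copies of $1/(gDp_i)$ for each $i$, and subtract $r$ copies of $1/(gD)$. To subtract it, reverse the signs. The mass is at most $2l/(gD)\le2/(gj^2)$. The number of fractions and their denominators are as claimed.

The program never forms $\Pi_l$. It computes $(D,l)$ from the recursion in $\tilde O(j^5)$ steps. It computes each $a_i$ in $\tilde O(j^3)$ steps, by running through the primes with trial division, multiplying them modulo $p_i$, and searching for the inverse.

Along the way it accumulates $\sigma=\sum_i\lceil4la_i/p_i\rceil$. Since $0<1/\Pi_l\le1/2$, we have $r<\sigma/(4l)\le r+3/4$, and so $r=\lfloor\sigma/(4l)\rfloor$. Finally, each of the $l+1$ distinct denominators takes $g\cdot\tilde O(j^5)$ steps to form. Treating one $i$ at a time needs only a fixed number of counters. ∎

### A.6 Lemma S.4: Recovering the Input

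#### Statement

Let $\alpha>-1$ be regular. Implied constants may depend on $\alpha$.

(a) If $c_0,\dots,c_h$ are integers of absolute value at most $2^h$, not all zero, then

$$\Big|c_0+\sum_{j=1}^hc_j\beta_j\Big|\ge2^{-O(h^8)}.$$

(b) There is an algorithm, independent of $\alpha$, that is given $n\ge1$ and can request approximations to the numbers (1), and that outputs $x$. Its running time and the number of bits it requests are bounded by a polynomial in $n$ of absolute degree.

#### Proof

(a) Write

$$c_0+\sum_{j=1}^hc_j\frac X{X+j}=\frac{P(X)}{\prod_{j=1}^h(X+j)}.$$

The left side has a pole at $-j$ whenever $j\ge1$ and $c_j\ne0$. If there is no such $j$, it is the nonzero constant $c_0$. So $P\neq0$. Its degree is at most $h$, and its coefficients are at most $(h+1)2^h(h+1)!=2^{O(h^2)}$ in absolute value. Regularity gives $|P(\alpha)|\ge2^{-O(h^8)}$, while the denominator at $\alpha$ is at most $2^{O(h^2)}$.

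(b) We use the theorem of Lenstra, Lenstra & Lovász (1982). Given a basis of an integer lattice of rank $r$, one can find in polynomial time a nonzero lattice vector whose length is at most $2^{(r-1)/2}$ times the minimum.

For $1\le j\le n$ we have

$$\beta_j=\frac{(n+1)Z}{j+(n+1-j)Z},$$

and the denominator satisfies

$$j+(n+1-j)Z=\frac{(n+1)(\alpha+j)}{\alpha+n+1}\ge\frac{1+\alpha}{1+|\alpha|}.$$

For any $B$, interval arithmetic therefore yields integers $A_0,\dots,A_n$ with

$$|A_0-2^B(Y-Z)|\le1,\qquad |A_j-2^Bb_j|\le1\quad(1\le j\le n).$$

The algorithm doubles the requested accuracy until its intervals are short enough. This needs $O(B+\log n)$ bits and no knowledge of $\alpha$.

Consider the lattice

$$\Lambda=\Big\{\Big(c_0,\dots,c_n,\ \sum_{j=1}^nc_jA_j-c_0A_0\Big):c_0,\dots,c_n\in\mathbb Z\Big\}$$

and its sublattice $\Lambda_0$ defined by $c_0=0$. By (1), $\Lambda$ contains $v^*=(1,x_1,\dots,x_n,\delta)$ with $|\delta|\le n+1$. Thus $\|v^*\|\le n+2$.

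Run lattice reduction on both lattices, obtaining nonzero vectors $v\in\Lambda$ and $v'\in\Lambda_0$. Then $\|v\|\le2^{n/2}(n+2)$. Put $W=2^n(n+3)^2$.

Suppose $\|v'\|>W$. Then every nonzero vector of $\Lambda_0$ is longer than $2^{n/2}(n+3)^2$. Let $v_0$ be the first coordinate of $v$. The vector $v-v_0v^*$ lies in $\Lambda_0$ and has length at most $(n+3)\|v\|$, so it is zero. Hence $v_0\ne0$, and the algorithm outputs $x_j=v_j/v_0$.

Suppose instead that $\|v'\|\le W$. The coordinates $c_1,\dots,c_n$ of $v'$ are then not all zero, are bounded by $W$, and satisfy

$$\Big|\sum_{j=1}^nc_jb_j\Big|\le(n+1)W2^{-B}.$$

Apply (a) with $h=O(n)$, treating $c_1b_1$ as the constant term if $b_1=-1$. It follows that $B=O(n^8)$.

Trying $B=1,2,4,\dots$ therefore reaches the first case with $B=O(n^8)$. ∎

## B Admissibility of Sampled Kernels

### B.1 Lemma S.5

#### Statement

(a) Almost every real number is regular.

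(b) If $\eta\ne0$ is algebraic and $f\in\mathbb Q(X)$ is nonconstant, then $f(e^\eta)$ is regular.

#### Proof

(a) For a given $h$, the definition of regularity involves $2^{O(h^2)}$ polynomials. If $|P(\zeta)|<2^{-h^4}$, then $\zeta$ is within $2^{-h^3}$ of a root of $P$, because the leading coefficient has absolute value at least 1. These real $\zeta$ have total measure at most $2^{O(h^2)-h^3}$, which is summable. By Borel–Cantelli, almost every $\zeta$ satisfies the required bound with $A=1$ for all large $h$. If $\zeta$ is also transcendental, increasing $A$ covers the remaining $h$.

(b) We use a theorem of Cijsouw (1974), in the form of Nesterenko & Waldschmidt (1996, Theorem 6(2)). For algebraic $\eta\neq0$ there is $C$ such that

$$|Q(e^\eta)|\ge\exp\big(-Cd^2(d+\log L)\big)$$

for every nonzero $Q\in\mathbb Z[X]$ of degree at most $d$ whose coefficients have absolute values summing to at most $L$.

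Write $f=f_1/f_2$ with integer polynomials $f_1,f_2$. For $P$ as in the definition of regularity, put $Q=f_2^hP(f)$. This integer polynomial is nonzero because $f$ is nonconstant. It has degree $O(h)$ and coefficients at most $2^{O(h)}$. Hence

$$|P(f(e^\eta))|=\frac{|Q(e^\eta)|}{|f_2(e^\eta)|^h}\ge2^{-O(h^3)}.\qquad∎$$

### B.2 Proof of Theorem 2

With $\nu_m=\omega_m^Tu$, the two ratios are

$$\alpha_{\rm RKS}=\frac1M\sum_m\cos(2\nu_m),\qquad \alpha_{\rm PRF}=\frac M{\sum_me^{2\nu_m}}.$$

In both cases $\kappa(u,u)>0$ and $\alpha\ge-1$. Since $-1$ is not regular, it suffices to prove regularity.

A nonconstant real-analytic function on Euclidean space pulls null sets back to null sets. Indeed, its gradient vanishes only on a null set, and elsewhere the function is a local coordinate. Apply this to $\alpha$ as a function of $(\nu_m)$, or of the Gaussian noise. Cases 1 and 2 then follow from Lemma S.5(a).

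In case 3, write $\nu_m=r_m/d$ with integers $r_m$ that are not all zero. Then $\alpha_{\rm RKS}$ is the value of $\frac1{2M}\sum_m(X^{r_m}+X^{-r_m})$ at $X=e^{2i/d}$. Likewise $\alpha_{\rm PRF}$ is the value of $M/\sum_mX^{r_m}$ at $X=e^{2/d}$. Both rational functions are nonconstant, so Lemma S.5(b) applies.

For the softmax, Gaussian and $\mathrm{elu}+1$ kernels, the ratios are respectively

$$e^{-2/\sqrt{d_k}},\qquad e^{-2},\qquad \frac{2e^{-1}+d_k-1}{d_k+3}.$$

They are positive, and regular by the same lemma. ∎

### B.3 Proof of the Corollary

After permuting coordinates, some $\omega_m^Tu$ is nonzero. Theorems 1 and 2 then give networks with the stated resources for all languages in PSPACE and in P.

Conversely, at precision $\lambda$ a fixed network stores $O(\lambda)$ bits and processes each token in time polynomial in $\lambda$. For polynomial $\lambda$, direct simulation uses polynomial space. It uses polynomial time if the number of tokens is polynomial. ∎

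## C Classification and Lower Bounds

### C.1 Proof of Theorem 3

**Kernels that depend on the key.** If $\kappa(q,\cdot)$ is continuous and nonconstant, its range contains an interval of positive length that avoids zero. By Lemma S.5(a), we can choose $k_0,k_1$ so that $\kappa(q,k_0)/\kappa(q,k_1)$ is positive and regular. In Lemma S.1, replace every query by $q$, the key $u$ by $k_1$, and the key $-u$ by $k_0$. These are still linear functions of the one-hot block. The proofs of parts 1 and 2 of Theorem 1 are unchanged.

**Kernels that ignore the key.** Every head now computes an average wherever it is defined. We show that no two-layer network recognizes $\{xx:x\in\{0,1\}^*\}$.

The first-layer output $z_t$ depends only on the current token and the token frequencies. For each current token it is piecewise affine in the frequencies, with finitely many pieces. The frequencies sum to 1, so each piece can be written as a linear function. Hence there are fixed real vectors $\xi_1,\dots,\xi_D$ such that

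$$z_t=\sum_{i=1}^D\frac{r_{i,t}}t\,\xi_i\qquad\text{with integers }0\le r_{i,t}\le t.$$

A prefix affects later positions only through its token counts and the sum $\sum_tz_t$.

Let $B$ be large. For distinct primes $p,p'\le B$, choose $j\in[2,pp'-1]$ with $p\mid j$ and $p'\mid j+1$. Each of $j$ and $j+1$ is a product of two integers at most $B$, so each divides $(B!)^2$. A given $j$ arises from at most $(2\log_2B)^2$ pairs of primes. By Chebyshev's bound, the number of distinct values of $j$ is at least a constant times $B^2/\log^4B$. Let $J$ consist of those of the more frequent parity. The pairs $\{j,j+1\}$ for $j\in J$ are then disjoint.

Consider the $2^{|J|}$ prefixes $\triangleright x$ of length $B^2$ that carry $01$ or $10$ on each such pair of positions, and whose other input bits are 0. They have the same total token counts. At each position outside the pairs they have the same token and the same frequencies, and hence the same $z_t$.

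Within this family, $\sum_tz_t$ is therefore determined by the $D$ numbers

$$\sum_{t\in J\cup(J+1)}\frac{r_{i,t}}t,\qquad i=1,\dots,D.$$

Each is a multiple of $(B!)^{-2}$ in $[0,B^2]$. So there are only $2^{O(B\log B)}$ possibilities, which is fewer than $2^{|J|}$ for large $B$. Two distinct words $x,x'$ thus have the same counts and the same sum. The network generates the same tokens on $xx$ and $x'x$, but only the first of these belongs to the language.

**One layer.** From the token $\#$ onwards, the output of a single layer depends only on the current token and the multiset of tokens so far. It therefore generates the same tokens on inputs $01$ and $10$, and cannot recognize $\{01\}$. ∎

### C.2 Proof of Theorem 4

Let $D$ be the total number of scalar running sums. The $2^n$ prefixes $\triangleright x$ with $|x|=n$ must give distinct sums, since otherwise the network would treat some $xx$ and $x'x$ alike. At precision $\lambda$ there are $2^{O(D\lambda)}$ possibilities. This proves part 1.

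For part 2, positivity makes every head output a convex combination of values. By induction on layers, all activations lie in a compact set that depends only on the network. On this set the features are Lipschitz, and are bounded above and below by positive constants.

After $\triangleright x$, the running sums lie in a cube of side $O(n)$ in $\mathbb R^D$. By the pigeonhole principle, some distinct $x,x'$ give sums within $\delta=O(n2^{-n/D})$ of each other.

Append the same tokens to both prefixes. Suppose the inputs of a layer differ by $O(\delta)$ at all appended positions, as is true for the first layer. Its running sums at position $t$ then differ by $O(t\delta)$. Its numerators are $O(t)$, and its denominators are at least a constant times $t$. So its outputs differ by $O(\delta)$, uniformly in $t$. By induction on layers, the same holds for the logits.

The runs on $xx$ and $x'x$ must eventually choose different tokens, since only the first accepts. At the first such step, two logit vectors within $O(\delta)$ of each other have different winners. The two largest logits in either run therefore differ by $O(\delta)$. For any $\varepsilon<1/D$, this is at most $2^{-\varepsilon n}$ for all large $n$. ∎
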